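# Horizon-Free and Minimax-Optimal Regret for Adversarial Bandits with Probes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial bandits in which the learner probes $k$ of $K$ arms in each of $T$ rounds, pays the smallest probed loss, and competes with the best single arm. Bhaskara et al. (2023) left as their main open problem whether probing can improve on $\sqrt T$ regret in either of their two feedback models. We settle the question for both models, with rates that are tight up to absolute constants for all $2\le k\le K/2$ and all $T$.

When every probed loss is revealed, the minimax regret is $\Theta(\min\{T,K/k\})$. With advice from $N\ge K$ experts, the minimax pseudo-regret is $\Theta(\min\{T,\frac Kk(1+\frac{\log(N/K)}{\log k})\})$. One algorithm attains these rates and also has a high-probability guarantee. When only the best probed arm and its loss are revealed, the minimax regret is $\Theta(\min\{T,(K+T)/k,\sqrt{KT/k}\})$, so the $\sqrt T$ rate persists.

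The analysis builds on an idea from learning to defer: write a graded loss as a mixture of indicators of acceptable sets, and treat each set through the total probability assigned to it.

## 1 Introduction

A system can often try several options and keep the best outcome. A router can send a packet along two paths, a portfolio can run several solvers in parallel, and a query can be sent to several language models whose answers are then checked. The system learns nothing about the options it did not try. How much does it lose, compared with knowing the best single option in advance?

With one trial per round, this is the adversarial multi-armed bandit problem, whose minimax regret is $\Theta(\sqrt{KT})$ for $T\ge K$ (Auer et al., 2002; Audibert and Bubeck, 2010). Bhaskara et al. (2023) introduced two models with $k\ge2$ trials, called *probes*. In **AllProbe**, the learner sees the loss of every probed arm. In **BestProbe**, it sees only the best probed arm and that arm's loss. For independent stochastic arms, they obtained constant regret in the first model and logarithmic regret in the second.

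For correlated arms, however, their guarantee grows polynomially in $T$. Their main open problem (Section 2.1 of their paper) asks whether $\Theta(\sqrt T)$ regret can be improved for adversarial bandits in either model.

We determine the minimax regret in both models. Our starting point is the construction of surrogate losses for learning to defer by Mao, Mohri, and Zhong (2024). They split the deferral loss into indicators of nested sets of acceptable predictions. They then replace each indicator with a non-increasing function $\Psi$ of the probability pooled over the set. In Section 4.1, we observe that the expected loss of the best of $b$ random draws has exactly this form, with $\Psi(m)=(1-m)^b$. A one-line inequality for this $\Psi$ yields a learning rate that does not depend on $T$ and grows with $k$.

In Section 4.2, we prove a horizon-free regret bound for AllProbe with expert advice. In Section 4.3, we match it with a lower bound in which some expert has zero loss. Thus, with two or more probes, arbitrary loss sequences are no harder than realizable ones, up to a constant factor. Section 4.4 states the resulting minimax rates. It also shows that a further factor of order $\log(K/k)$ is necessary and sufficient when the adversary is adaptive and the best arm is chosen after the run.

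In Section 5, we turn to BestProbe, where the answer is negative. The regret is of order $\sqrt{KT/k}$ for large $T$, even for i.i.d. loss vectors without ties.

Section 2 reviews earlier work, and Section 3 sets up the problem. All proofs are in the appendix.

## 2 Related work

Learning with a set of arms and keeping the best is a case of online submodular maximization (Streeter and Golovin, 2008; Pasteris et al., 2024). There the comparator usually has the same budget as the learner. Falck and Orton (2022) and Bhaskara et al. (2023) instead compare with a single arm, and the latter prove constant regret when all losses are revealed after each round. Russo et al. (2024) and Bacchiocchi et al. (2026) study a different hint, which names the best of all arms in a limited number of rounds.

The closest work in technique is that of Saad and Blanchard (2023). They obtain constant regret for exp-concave losses when the learner averages two experts and observes a few losses. Section 3.3 explains what their results suggest for probing.

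Several of our tools come from earlier work:

- Integrating over level sets is classical. It is applied to best-of-several losses by Bhaskara et al. (2023, Lemma 5) and Pasteris et al. (2024).
- We estimate loss differences as Thune and Seldin (2018) and Saad and Blanchard (2023) do. The optimistic bias follows Auer et al. (2002) and Saad and Blanchard (2023).
- Implicitly normalized weights are due to Audibert and Bubeck (2010). Sums of regularizers appear in Bubeck, Cohen, and Li (2018).
- With one probe, the dependence on $\log(N/K)$ was obtained by Kale (2014). Chase, Ito, and Mehalel (2025) proved it necessary using adaptive advice, which one of our lower bounds also uses.
- Hiding a gap behind noise shared by all arms is a known lower-bound device (see Gerchinovitz and Lattimore, 2016).

## 3 Preliminaries

We first describe the protocol and the notions of regret, and then review the known bounds. Logarithms are natural unless a base is shown. The symbols $O$, $\Omega$ and $\Theta$ hide only absolute constants.

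### 3.1 Bandits with probes: problem setup

There are $K$ arms, $N$ experts, and a budget of $k$ probes, with $2\le k\le K$. Round $t$ proceeds as follows.

1. The adversary chooses a loss vector $\ell_t\in[0,1]^K$ and an arm $a_{t,j}\in[K]$ for each expert $j\in[N]$. The advice $(a_{t,j})_j$ is revealed.
2. The learner chooses, possibly at random, a nonempty set $A_t\subseteq[K]$ with $|A_t|\le k$. It pays $\min_{a\in A_t}\ell_t(a)$.
3. In AllProbe, the learner observes $\ell_t(a)$ for all $a\in A_t$. In BestProbe, it observes the minimizing arm and its loss, with ties broken by index.

The *multi-armed* problem is the case where $N=K$ and $a_{t,j}=j$. Throughout, we write

$$
\kappa=\frac Kk,\qquad \Lambda=\log\Big(1+\frac NK\Big),\qquad \mathcal R=\kappa\Big(1+\frac{\Lambda}{\log k}\Big).
$$

### 3.2 Regret guarantees

The regret with respect to expert $i$ is

$$
\mathrm{Reg}_T(i)=\sum_{t=1}^T\Big(\min_{a\in A_t}\ell_t(a)-\ell_t(a_{t,i})\Big).
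$$

An *adaptive* adversary may use the history of earlier rounds. An *oblivious* adversary ignores the learner's choices. An *i.i.d.* adversary draws the advice and the loss vector of each round independently from a fixed distribution, under which the arms may be correlated.

**Definition (minimax pseudo-regret).** The pseudo-regret is $\max_i\mathbb E[\mathrm{Reg}_T(i)]$. The minimax pseudo-regret is its infimum over learners of the supremum over adaptive adversaries.

For a sequence fixed in advance, the pseudo-regret equals the expected regret $\mathbb E[\max_i\mathrm{Reg}_T(i)]$. Against an adaptive adversary, the latter can be larger.

### 3.3 Existing regret bounds

The known bounds for the multi-armed problem are listed below, together with ours.

| Source | Losses | Model | Probes | Regret |
|---|---|---|---|---|
| Bhaskara et al. | i.i.d., independent arms | AllProbe | $3$ | $O(K^2)$ |
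| Bhaskara et al. | i.i.d., correlated arms | AllProbe | $4$ | $\tilde O(K^{8/3}T^{1/3})$ |
| Falck and Orton, with one exploring probe | oblivious | AllProbe | $k$ | $O(T^{1/k}(K\log K)^{1-1/k})$ |
| **Corollary 3** | adversarial | AllProbe | $k$ | $\Theta(K/k)$ for $T\ge K/k$ |
| Bhaskara et al. | i.i.d., independent arms | BestProbe | $2$ | $O(K^2\log T)$ |
| **Theorem 5** | adversarial | BestProbe | $k$ | $\Theta(\sqrt{KT/k})$ for $T\ge Kk$ |

In their exp-concave model with $k$ observations per round, Saad and Blanchard (2023) prove regret $O(\kappa\log K)$ for $k\ge3$. They prove $O(K^2\log K)$ when only the two played experts are observed. Their arguments use a midpoint inequality that the minimum also satisfies:

$$
\min\{x,y\}\le\tfrac12(x+y)-\tfrac12(x-y)^2\qquad\text{for }x,y\in[0,1].
$$

We therefore treat their rates as the ones to beat for AllProbe, and we do not claim that the mere possibility of bounded regret is new. Our bound is smaller by a factor of $\log K$ for $k\ge3$ and of $K\log K$ for $k=2$. It also extends, with the optimal rate, to expert advice. We know of no earlier lower bound for BestProbe that grows with $T$ when $k\ge2$.

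## 4 A new probing algorithm

This section concerns the AllProbe model.

### 4.1 Derivation from acceptable sets

For $\ell\in[0,1]^K$ and a level $\tau\in[0,1]$, call $S_\tau=\{a:\ell(a)\le\tau\}$ the set of acceptable arms. For every nonempty set $A$,

$$
\min_{a\in A}\ell(a)=\int_0^1 1_{A\cap S_\tau=\emptyset}\,d\tau. \tag{1}
$$

If a batch $B$ consists of $b$ independent draws from a distribution $P$ on the arms, then

$$
\mathbb E\Big[\min_{a\in B}\ell(a)\Big]=\int_0^1\Psi\big(P(S_\tau)\big)\,d\tau,\qquad \Psi(m)=(1-m)^b. \tag{2}
$$

In learning to defer, the true label $y$ has loss $0$, deferral $\bot$ has loss $c$, and all other labels have loss $1$. The right side of (2) is then $c\,\Psi(P(y))+(1-c)\,\Psi(P(y)+P(\bot))$. This is the surrogate of Mao, Mohri, and Zhong (2024). In our problem the same expression is the actual loss of the batch.

We can therefore work with one acceptable set $S$ at a time, through its pooled mass $m=P(S)$. The batch contains exactly one acceptable draw with probability $bm(1-m)^{b-1}$, and this is at most $1-\Psi(m)$. Multiplying by $1-m$ gives

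$$
(1-m)\big(1-\Psi(m)\big)\ \ge\ b\,m\,\Psi(m). \tag{3}
$$

To interpret (3), draw one more arm from $P$ and call it a challenger. The challenger is at least $b$ times as likely to fail while the batch succeeds as to succeed while the batch fails. We can thus multiply the weight of a winning challenger by a small power of $b$, and divide that of a losing one by the same factor, without increasing the expected total weight. This permits a learning rate of order $\log k$.

Only a few challengers can be observed in each round. Exploring uniformly would slow all weights by a factor of $\kappa$ and cost an extra $\log K$. We instead explore heavy arms more often and let their weights move faster. For parameters $\lambda,\eta>0$, define

$$
r(p)=\frac{1+Kp}{\lambda},\qquad
f(p)=\frac2\eta\Big(\lambda\log\frac{Kp}{1+Kp}+\log p\Big)-\frac3{r(p)}. \tag{4}
$$

The function $f$ is an increasing bijection from $(0,\infty)$ onto $\mathbb R$. It replaces the logarithm of exponential weights. Its last term prevents an exploration probability from more than doubling in one step, however large $\eta$ is.

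For $\theta\in\mathbb R^N$, let $p_j(\theta)=f^{-1}(\theta_j-\nu)$, where $\nu$ is the unique number for which these weights sum to one.

**Algorithm.** Set

$$
b=\lceil k/2\rceil,\quad d=\lfloor k/2\rfloor,\quad \lambda=\frac{2K}d,\quad \eta=\frac{\log k}4,\quad \gamma=\frac1{20},\quad \theta_1=0.
$$

In round $t$:

1. Pool the weights by arm: $P_t(a)=\sum_{j:a_{t,j}=a}p_j(\theta_t)$. Set $q_t(a)=\min\{1,r(P_t(a))\}$.
2. Draw a batch $B_t$ of $b$ independent arms from $P_t$.
3. Independently, draw a set $C_t$ of at most $d$ challengers with $\mathbb P(a\in C_t)=q_t(a)$ for every $a$.
4. Probe $A_t=B_t\cup C_t$.
5. With $u_t(a)=\min_{a'\in B_t}\ell_t(a')-\ell_t(a)$, set $\theta_{t+1}=\theta_t+g_t$, where

$$
g_{t,j}=\frac{1_{a_{t,j}\in C_t}}{q_t(a_{t,j})}\Big(u_t(a_{t,j})+\gamma\,|u_t(a_{t,j})|\Big).
$$

Step 3 is possible because $\sum_aq_t(a)\le2K/\lambda=d$. Place consecutive half-open intervals of lengths $q_t(a)$ in $[0,d)$ and draw $\zeta$ uniformly from $[0,1)$. Then select the arms whose intervals meet $\zeta+\mathbb Z$. This is systematic sampling (Madow, 1949).

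### 4.2 Horizon-free regret bounds

**Theorem 1.** *Let $2\le k\le K$ and $N\ge1$. Against any adaptive adversary, for every expert $i$ and every $T$, the algorithm satisfies*

$$
\mathbb E[\mathrm{Reg}_T(i)]\le120\,\mathcal R .
$$

*Moreover, for every $i$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\sup_{T\ge1}\mathrm{Reg}_T(i)\le120\,\mathcal R+300\,\kappa\log(1/\delta).
$$

The algorithm needs neither $T$ nor $\delta$. The proof is in Appendix A. We first show that the importance weights $1/q_t(a)$ cancel in the expected growth of a potential associated with $f$. For a single acceptable set, this growth is bounded by a function of the pooled mass alone, which (3) controls. Identity (1) and convexity then extend the bound to all loss vectors.

### 4.3 Realizable lower bounds

**Theorem 2.** *Let $2\le k\le K/2$, $N\ge K$ and $T\ge1$. For every AllProbe learner there is an adaptive adversary with losses in $\{0,1\}$, and an expert $i$ with zero loss, such that*

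$$
\mathbb E[\mathrm{Reg}_T(i)]=\Omega(\min\{T,\mathcal R\}).
$$

*The adversary can be taken i.i.d. when $N\ge K\log^2K$. In the multi-armed problem, a constant loss sequence forces regret at least $\min\{T,\kappa\}/8$.*

The proof is in Appendix B. The good expert's arm is hidden among decoy arms, each of which is acceptable with probability $1/(2k)$. A probe of that arm multiplies the expert's likelihood by only $2k$. Until this likelihood is large, such a probe occurs with probability $O(1/\kappa)$ per round.

### 4.4 Minimax rates

Theorems 1 and 2, with the trivial bound $\mathrm{Reg}_T(i)\le T$, give the following.

**Corollary 3.** *Let $2\le k\le K/2$, $N\ge K$ and $T\ge1$. The minimax pseudo-regret in the AllProbe model is*

$$
\Theta\Big(\min\Big\{T,\ \frac Kk\Big(1+\frac{\log(N/K)}{\log k}\Big)\Big\}\Big).
$$

*In the multi-armed problem it is $\Theta(\min\{T,K/k\})$, whether the adversary is adaptive, oblivious or i.i.d.*

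This settles the AllProbe part of the open problem. In particular, two probes give regret $O(K)$ on every loss sequence.

An adaptive adversary can make the identity of the best arm depend on the learner's random choices. The next result gives the exact order of the resulting cost.

**Theorem 4.** *Let $2\le k\le K/2$ and $T\ge\kappa\log\kappa$. In the multi-armed AllProbe problem, the minimax value of $\mathbb E[\max_i\mathrm{Reg}_T(i)]$ against adaptive adversaries is $\Theta(\kappa\log\kappa)$.*

The proof is in Appendix C. The adversary plants several good arms and disables each one as soon as the learner finds it.

## 5 Relationship between the AllProbe and BestProbe models

The algorithm of Section 4 uses the margin by which a challenger wins or loses. In terms of (1), this margin is the measure of the levels at which exactly one of the challenger and the batch is acceptable. BestProbe reveals the winner but hides the margin. The next theorem shows that the margin is essential.

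**Theorem 5.** *Let $2\le k\le K/2$ and $T\ge1$. The minimax pseudo-regret of the multi-armed BestProbe problem is*

$$
\Theta\Big(\min\Big\{T,\ \frac{K+T}k,\ \sqrt{\frac{KT}k}\Big\}\Big).
$$

*The lower bound holds for i.i.d. adversaries, even if the learner is also told the complete ranking of the probed arms.*

The proof is in Appendix D. In the hard instance, the arms are ranked uniformly at random in each round, so comparisons carry no information. All arms ranked behind a hidden arm pay a small penalty, which is masked by noise common to all arms.

The two models thus have the same rate for $T\le K$. After that, the AllProbe regret stays bounded. The BestProbe regret grows like $T/k$ until $T=Kk$, and like $\sqrt{KT/k}$ thereafter.

This settles the BestProbe part of the open problem. It also shows that the $O(K^2\log T)$ bound of Bhaskara et al. (2023) cannot be extended from independent to correlated arms.

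## 6 Conclusion

We determined the minimax regret of adversarial bandits with probes in both feedback models. If the probed losses are revealed, a second probe removes the dependence on the horizon and makes arbitrary sequences as easy as realizable ones. If only the winner is revealed, $k$ probes improve the long-run regret by a factor of order $\sqrt k$ and no more. The horizon-free bound comes from decomposing the loss into acceptable sets and analyzing their pooled mass, as in surrogate losses for learning to defer.

## Appendix A. Proof of the horizon-free regret bounds

### A.1 Auxiliary lemmas

In this subsection, $\lambda,\eta>0$ are arbitrary. Differentiating (4) gives

$$
p\,f'(p)=\frac2\eta\Big(\frac1{r(p)}+1\Big)+\frac{3\lambda Kp}{(1+Kp)^2}\ \le\ \frac2\eta(\lambda+1)+\frac{3\lambda}4 . \tag{5}
$$

Hence

$$
F(z)=\int_{-\infty}^zf^{-1}(w)\,dw=\int_0^{f^{-1}(z)}p\,f'(p)\,dp
$$

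is finite, positive, increasing and convex. Define the potential

$$
\Phi(\theta)=\min_{\nu\in\mathbb R}\Big\{\nu+\sum_{j=1}^NF(\theta_j-\nu)\Big\}.
$$

The first-order condition is $\sum_jf^{-1}(\theta_j-\nu)=1$, so the minimizer is the normalizer in the definition of $p(\theta)$. The function $\Phi$ is convex, being a partial minimum of a jointly convex function. It is non-decreasing in each coordinate, and $\Phi(\theta+z\mathbf 1)=\Phi(\theta)+z$.

**Lemma 6.** *For every $\theta$ and $i$, we have $\theta_i\le\Phi(\theta)-\Phi(0)+D$, where*

$$
D=\frac2\eta\big(\lambda(1+\Lambda)+1+\log N\big)+4\lambda .
$$

*Proof.* Since $F\ge0$ and $f(p_i(\theta))\le f(1)\le0$,

$$
\Phi(\theta)\ge\nu=\theta_i-f(p_i(\theta))\ge\theta_i.
$$

It remains to show that $\Phi(0)\le D$. At $\theta=0$ all weights equal $1/N$, so

$$
\Phi(0)=-f(1/N)+N\int_0^{1/N}p\,f'(p)\,dp .
$$

By (4), the first term is at most $\frac2\eta(\lambda\Lambda+\log N)+3\lambda$. By (5), the second is at most $\frac2\eta(\lambda+1)+\lambda$. ∎

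Let $\varphi(v)=(e^{\eta v}-1)/\eta$.

**Lemma 7.** *Let $p>0$, $\min\{1,r(p)\}\le q\le1$ and $v\le3/2$. Then*

$$
F\big(f(p)+v/q\big)-F\big(f(p)\big)\le\frac pq\,\varphi(v).
$$

*Proof.* For $w\le3/2$, let $p_w=f^{-1}(f(p)+w/q)$. We claim that $\min\{1,r(s)\}\le2q$ for all $s$ between $p$ and $p_w$.

If $w\le0$, this holds because $r$ is increasing. If $r(p)\ge1$, it holds because $q=1$. In the remaining case, $w>0$ and $q\ge r(p)$. Since $f+3/r$ is increasing,

$$
\frac3{r(p)}-\frac3{r(p_w)}\le f(p_w)-f(p)=\frac wq\le\frac3{2r(p)} .
$$

Thus $r(p_w)\le2r(p)\le2q$, which proves the claim.

By the equality in (5), for $s$ between $p$ and $p_w$,

$$
f'(s)\ge\frac2{\eta s\min\{1,r(s)\}}\ge\frac1{\eta sq}.
$$

Integrating gives $|\log(p_w/p)|\le\eta|w|$. So $p_w\le pe^{\eta w}$ for $0\le w\le3/2$, and $p_w\ge pe^{\eta w}$ for $w\le0$. For either sign of $v$, it follows that

$$
F\big(f(p)+v/q\big)-F\big(f(p)\big)=\frac1q\int_0^vp_w\,dw\le\frac pq\int_0^ve^{\eta w}\,dw=\frac pq\,\varphi(v).\qquad∎
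$$

### A.2 One round

We now use the parameters of the algorithm, and set $\rho=1/(300\kappa)$. Since $k/3\le d\le K/2$, we have $1\le\lambda\le6\kappa$. Also, $q_t(a)\ge1/\lambda$ for every arm $a$.

Fix $\theta$, the advice $(a_j)_j$ and an expert $i$, and drop the index $t$. The law of $(B,C)$ does not depend on the current loss vector $\ell$. Write $g(\ell)$ for the update, and define

$$
\Gamma(\ell)=\min_{a\in A}\ell(a)-\ell(a_i)-g_i(\ell)+\Phi(\theta+g(\ell))-\Phi(\theta).
$$

**Lemma 8.** *For every $\ell\in[0,1]^K$, we have $\mathbb E[e^{\rho\Gamma(\ell)}]\le1$.*

*Proof.* **Case I: $\ell(a)=1_{a\notin S}$ for a set $S$.**

Let $m=P(S)$. Let $H$ be the indicator that $B$ meets $S$, so that $\mathbb P(H=0)=\Psi(m)$. Let $J$ be the indicator that $B$ misses $S$ and $C$ meets $S$. Then $u(a)=1_{a\in S}-H$, and

$$
\Gamma(\ell)=X+Z-J,\qquad X=u(a_i)-g_i,\qquad Z=\Phi(\theta+g)-\Phi(\theta).
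$$

Put $v=u+\gamma|u|$ and $s=2\rho$. From $\lambda\le6\kappa$ we get

$$
s(1+\gamma)^2\lambda\le\gamma. \tag{6}
$$

We will use the inequality $e^y\le1+y+y^2$ for $|y|\le1$.

*The term $X$.* Condition on $B$. If $u(a_i)=0$, then $X=0$. Otherwise, evaluating $u,v,q$ at $a_i$, we have $|X|\le(1+\gamma)\lambda$ and

$$
\mathbb E[X\mid B]=u-v=-\gamma,\qquad
\mathbb E[X^2\mid B]=1-2uv+\frac{v^2}q\le(1+\gamma)^2\lambda .
$$

In this case (6) gives $\mathbb E[e^{sX}\mid B]\le1-s\gamma+s^2(1+\gamma)^2\lambda\le1$. Hence $\mathbb E[e^{sX}]\le1$.

*The term $Z-J$.* Bound $\Phi(\theta+g)$ by using the minimizer $\nu$ of $\Phi(\theta)$. Since $P(a_j)\ge p_j$, Lemma 7 applies to each expert whose arm is in $C$. Pooling the experts by arm gives

$$
Z\le W:=\sum_{a\in C}\frac{P(a)}{q(a)}\,\varphi(v(a)).
$$

Let $\varphi_+=\varphi(1+\gamma)$ and $\varphi_-=-\varphi(-(1-\gamma))\in(0,1)$. Because $B$ and $C$ are independent,

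$$
\mathbb E[W1_{H=0}]=m\Psi(m)\,\varphi_+,\qquad
\mathbb E[W1_{H=1}]=-(1-m)(1-\Psi(m))\,\varphi_- . \tag{7}
$$

On $\{H=0\}$, every $g_j$ lies in $[0,(1+\gamma)\lambda]$. So does $Z$, by the monotonicity and translation properties of $\Phi$. On $\{H=1\}$, we have $J=0$ and $-\lambda\le W\le0$. Therefore

$$
Y=(Z-J)1_{H=0}+W1_{H=1}
$$

satisfies $Y\ge Z-J$ and $|Y|\le(1+\gamma)\lambda$. By (6), $e^{sY}\le1+s(Y+\gamma|Y|)$. Furthermore,

$$
Y+\gamma|Y|\le(1+\gamma)W1_{H=0}+(1-\gamma)\big(W1_{H=1}-J\big).
$$

If $k=2$, then $C$ is a single arm drawn with probabilities $q(a)=(P(a)+1/K)/2$. In that case $\mathbb E[J]\ge m\Psi(m)/2\ge m\Psi(m)\varphi_-/2$. If $k\ge3$, we use only $J\ge0$. With $b'=\max\{b,3/2\}$, relations (3) and (7) give, in both cases,

$$
\mathbb E\big[Y+\gamma|Y|\big]\le m\Psi(m)\big((1+\gamma)\varphi_+-(1-\gamma)\,b'\varphi_-\big). \tag{8}
$$

The function $\chi(z)=(1-e^{-\eta z})/\eta$ is concave and vanishes at $0$. Also, $\varphi_+=e^{\eta(1+\gamma)}\chi(1+\gamma)$ and $\varphi_-=\chi(1-\gamma)$. Hence

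$$
\frac{(1+\gamma)\varphi_+}{(1-\gamma)\varphi_-}\le\Big(\frac{1+\gamma}{1-\gamma}\Big)^2e^{\eta(1+\gamma)}=\Big(\frac{21}{19}\Big)^2k^{21/80}.
$$

The right side is below $1.47$ for $k=2$ and below $1.76$ for $k\in\{3,4\}$. Its ratio to $k$ is decreasing, so it is below $k/2$ for all $k\ge4$. It is thus always at most $b'$. So the right side of (8) is non-positive, and $\mathbb E[e^{sY}]\le1$.

Combining the two terms by convexity,

$$
\mathbb E[e^{\rho\Gamma(\ell)}]\le\mathbb E[e^{s(X+Y)/2}]\le\tfrac12\mathbb E[e^{sX}]+\tfrac12\mathbb E[e^{sY}]\le1 .
$$

**Case II: general $\ell$.**

Let $\ell_\tau(a)=1_{a\notin S_\tau}$, and let $u_\tau$ be the corresponding difference for the same draw of $(B,C)$. By (1), $u(a)=\int_0^1u_\tau(a)\,d\tau$.

For fixed $a$, the values $u_\tau(a)$ are either all non-negative or all non-positive. Hence $|u(a)|=\int_0^1|u_\tau(a)|\,d\tau$, and so $g(\ell)=\int_0^1g(\ell_\tau)\,d\tau$.

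Identity (1) and the convexity of $\Phi$ now give $\Gamma(\ell)\le\int_0^1\Gamma(\ell_\tau)\,d\tau$. By Jensen's inequality and Case I,

$$
\mathbb E[e^{\rho\Gamma(\ell)}]\le\int_0^1\mathbb E[e^{\rho\Gamma(\ell_\tau)}]\,d\tau\le1.\qquad∎
$$

### A.3 Proof of Theorem 1

Let $\Gamma_t$ be the value of $\Gamma$ in round $t$. Apply Lemma 8 conditionally on the past and on the adversary's choice in round $t$. It shows that $M_T=\exp(\rho\sum_{t\le T}\Gamma_t)$ is a non-negative supermartingale with $M_0=1$. By telescoping and Lemma 6,

$$
\mathrm{Reg}_T(i)=\sum_{t\le T}\Gamma_t+\theta_{T+1,i}-\Phi(\theta_{T+1})+\Phi(0)\le\frac{\log M_T}\rho+D .
$$

Jensen's inequality gives $\mathbb E[\log M_T]\le0$. Ville's inequality gives $\mathbb P(\sup_TM_T>1/\delta)\le\delta$.

It remains to bound $D$. Since $\kappa\ge1$,

$$
1+\log N\le1+\log\kappa+\log k+\Lambda\le\kappa(1+\Lambda)+\log k.
$$

Using $\lambda\le6\kappa$ and $2/\eta=8/\log k$, we obtain

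$$
D\le\frac{56\,\kappa(1+\Lambda)}{\log k}+8+24\kappa\le\kappa\Big(32+\frac{56}{\log2}+\frac{56\,\Lambda}{\log k}\Big)\le120\,\mathcal R.\qquad∎
$$

## Appendix B. Proof of the realizable lower bounds

The learner's *view* consists of its random seed and everything revealed to it.

### B.1 A hidden arm

Let expert $j$ always recommend arm $j$, for $j\le K$. Draw $I$ uniformly from $[K]$. In every round, give arm $I$ loss $0$ and all other arms loss $1$.

Until it probes $I$, the learner acts as it would on the all-ones sequence. So it has probed $I$ by round $t$ with probability at most $t/\kappa$. Each round $t\le\lfloor\kappa/2\rfloor$ therefore costs at least $1/2$ in expectation. Since $\lfloor\kappa/2\rfloor\ge\kappa/4$, some value of $I$ forces regret at least

$$
\min\{T,\kappa\}/8. \tag{9}
$$

### B.2 A hidden expert

Let $\ell_t(a)=1_{a\notin S_t}$. Under $\mathbb P_0$, each arm belongs to $S_t$ independently with probability $1/(2k)$. Under $\mathbb P_j$, for $j\in[N]$, the arm $a_{t,j}$ is also added to $S_t$, so expert $j$ has zero loss.

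Fix $M\ge1$ and let $h=1+\lfloor\log M/\log(2k)\rfloor$. Define

$$
n_{t,j}=\sum_{s<t}1_{a_{s,j}\in A_s},\qquad
L_{t,j}=\prod_{s<t:\ a_{s,j}\in A_s}2k\,1_{a_{s,j}\in S_s},\qquad
w_{t,j}=L_{t,j}1_{n_{t,j}<h}.
$$

These are functions of the view before round $t$. We have $w_{t,j}\le(2k)^{h-1}\le M$ and $\mathbb E_0[w_{t,j}]\le\mathbb E_0[L_{t,j}]=1$.

The *load* of arm $a$ is $w_t(a)=\sum_{j:a_{t,j}=a}w_{t,j}$. We give two rules for the advice. Each is the same under all the measures $\mathbb P_j$, and each ensures

$$
\mathbb E_0\big[\max_aw_t(a)\big]\le\frac{3N}{2K}. \tag{10}
$$

*Adaptive advice, with $M=N/(2K)$.* Assign the experts one at a time to a currently least-loaded arm. The final maximum load is at most $\frac1K\sum_jw_{t,j}+M$, which gives (10).

*I.i.d. advice, with $M=N/(16K\log K)$.* Draw all $a_{t,j}$ independently and uniformly. Given the past, for each arm $a$,

$$
\mathbb E\big[e^{w_t(a)/(4M)}\big]=\prod_j\Big(1+\frac{e^{w_{t,j}/(4M)}-1}K\Big)\le\exp\Big(\frac{e^{1/4}-1}{MK}\sum_jw_{t,j}\Big).
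$$

Sum over $a$ and apply Jensen's inequality. Since $4(e^{1/4}-1)\le5/4$, the conditional expectation of the maximum load is at most $4M\log K+\frac5{4K}\sum_jw_{t,j}$. This gives (10).

Suppose that the chosen rule has $M\ge1$. Draw $I$ uniformly from $[N]$ and run $\mathbb P_I$. For the view up to and including the choice of $A_t$, the likelihood ratio of $\mathbb P_j$ to $\mathbb P_0$ is $L_{t,j}$. By (10),

$$
\mathbb P(n_{t,I}<h,\ a_{t,I}\in A_t)=\frac1N\,\mathbb E_0\Big[\sum_{a\in A_t}w_t(a)\Big]\le\frac3{2\kappa}\le\frac34 .
$$

Summing over earlier rounds gives $\mathbb E[\min\{n_{t,I},h\}]\le3(t-1)/(2\kappa)$. If $t-1\le\kappa h/12$, Markov's inequality yields $\mathbb P(n_{t,I}\ge h)\le1/8$. For such $t$, we thus have $\mathbb P(a_{t,I}\notin A_t)\ge1/8$.

Given $a_{t,I}\notin A_t$, the learner pays $1$ with probability at least $(1-\frac1{2k})^k\ge\frac12$. So some value of $I$ forces regret at least

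$$
\frac1{16}\min\Big\{T,\frac{\kappa h}{12}\Big\}\ge\frac1{16}\min\Big\{T,\frac{\kappa\log M}{24\log k}\Big\}. \tag{11}
$$

### B.3 Proof of Theorem 2

For adaptive advice, $N/K=2M$. For i.i.d. advice with $N\ge K\log^2K$, we have $N/K=16M\log K\le16M\sqrt{N/K}$, so $N/K\le256M^2$. In both cases $\Lambda\le\log257+2\log\max\{1,M\}$. Hence

$$
\mathcal R=O\Big(\kappa+\frac{\kappa\log\max\{1,M\}}{\log k}\Big).
$$

If $M<1$, then (9) is $\Omega(\min\{T,\mathcal R\})$. Otherwise, the larger of (9) and (11) is. The statement for the multi-armed problem is (9). ∎

## Appendix C. Proof of Theorem 4

**Upper bound.** Split the arms into $K'=\lceil K/\lfloor k/2\rfloor\rceil\le4\kappa$ groups of size at most $\lfloor k/2\rfloor$. Treat each group as one arm whose loss is the smallest loss in the group. Two groups can be probed in each round, and the best group is at least as good as the best arm.

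Apply Theorem 1 with $K'$ arms and two probes, and take a union bound over the groups. With probability at least $1-\delta$, the regret against every group is $O(K'\log(K'/\delta))$. Integrating over $\delta$ gives expected regret $O(\kappa\log\kappa)$.

**Lower bound.** For bounded $\kappa$, the claim follows from (9). So assume that $\kappa$ exceeds a large absolute constant, and let $T_0=\lfloor\frac\kappa2\log_2\kappa\rfloor\le T$.

Initially, each arm is *live* independently with probability $\pi=1/(4k)$. In each round $t\le T_0$, each live arm has loss $0$ independently with probability $1/2$. All other losses, including those after round $T_0$, equal $1$. An arm stops being live once it has been probed in a round in which its loss is $0$.

The learner has at most one zero-loss round per initially live arm. It therefore has at most $\pi K=\kappa/4$ such rounds in expectation.

Let $n_a$ be the number of probes of arm $a$ up to round $T_0$. Since $\sum_an_a\le\frac K2\log_2\kappa$, at least $K/2$ arms have $n_a\le\log_2\kappa$. Let $\mathcal C$ be the set of those that never showed loss $0$. By Markov's inequality, with probability at least $1/2$ at most $K/4$ arms are initially live, and then $|\mathcal C|\ge K/4$.

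The set $\mathcal C$ is determined by the view, and the likelihood of the view factors over the arms. Given the view, the arms of $\mathcal C$ are therefore live independently, with probabilities

$$
\frac{\pi2^{-n_a}}{1-\pi+\pi2^{-n_a}}\ge\frac\pi\kappa=\frac1{4K}.
$$

So $\mathcal C$ contains a live arm with probability at least $\frac12(1-e^{-1/16})\ge\frac1{34}$.

Condition also on the initial live set, and take the first live arm of $\mathcal C$. Its losses in the rounds $t\le T_0$ in which it was not probed are still fair coins. Hence

$$
\mathbb E\big[\max_i\mathrm{Reg}_T(i)\big]\ge\frac1{34}\cdot\frac{T_0-\log_2\kappa}2-\frac\kappa4=\Omega(\kappa\log\kappa).\qquad∎
$$

## Appendix D. Proof of Theorem 5

### D.1 Upper bounds

The bound $T$ is trivial. We give one algorithm for each of the other two terms. The learner runs whichever has the smaller bound at horizon $T$.

**The bound $O(\sqrt{KT/k})$.** Split the arms into $K'=\lceil K/k\rceil$ groups of size at most $k$, and probe one whole group per round. The learner observes the smallest loss in that group, so this is an ordinary bandit problem with $K'$ arms. For such a problem, with losses in $[0,1]$ and known $T$, Audibert and Bubeck (2010) give an algorithm with pseudo-regret $O(\sqrt{K'T})$ against adaptive adversaries. The group containing arm $i$ never has a larger loss than $i$.

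**The bound $O((K+T)/k)$.** Use the weights $p(\theta)$ defined by (4), with $N=K$, $\lambda=2K$, $\eta=1$ and $\theta_1=0$. Lemma 6 then holds with $D\le17K$.

In round $t$, probe $k$ independent draws from the distribution

$$
Q_t(a)=r(p_a(\theta_t))=\tfrac12\big(p_a(\theta_t)+1/K\big).
$$

If arm $a$ is the reported winner, add $1/Q_t(a)$ to $\theta_a$.

By Lemma 7 with $v=1$ and $q=Q_t(a)\ge p_a/2$, the potential grows by at most $2(e-1)<4$ per round. Lemma 6 gives $\theta_{T+1,i}\le17K+4T$ for every arm $i$.

Fix $i$, and let $m_t=Q_t(\{a:\ell_t(a)\le\ell_t(i)\})$. The conditional expected regret in round $t$ is at most $(1-m_t)^k$. Arm $i$ wins whenever one draw equals $i$ and the other $k-1$ are strictly worse. So the conditional expected increase of $\theta_i$ is at least $k(1-m_t)^{k-1}\ge k(1-m_t)^k$. Summing over rounds,

$$
\mathbb E[\mathrm{Reg}_T(i)]\le\frac{17K+4T}k .
$$

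### D.2 Lower bound

If $T\le K$, the claimed rate is at most $\min\{T,2\kappa\}$. Then (9) applies, since AllProbe feedback determines both the BestProbe feedback and the ranking of the probed arms.

Assume now that $T>K$. It suffices to prove a lower bound of order $\min\{T/k,\sqrt{KT/k}\}$. Set

$$
h=\frac T{k+1}\ge1,\qquad \Delta=\min\Big\{1,\sqrt{\frac K{48h}}\Big\},\qquad \xi=\frac{\Delta h}{40\,T}.
$$

**The instances.** Let $G$ be the standard normal distribution function. For $i\in\{0,1,\dots,K\}$, define $\mathbb P_i$ as follows. In each round, independently draw $Z\sim\mathcal N(0,1)$ and $U_0,\dots,U_K$ uniform on $[0,1]$, and set

$$
\ell(a)=G\big(Z+\Delta1_{U_a>U_i}+\xi U_a\big),\qquad a\in[K].
$$

The losses are almost surely distinct and ordered like the $U_a$. Index $0$ is not an arm, and $\mathbb P_0$ serves only as a reference.

For a probed set $A$, let $V=\min_{a\in A}U_a$ and $Y=Z+\Delta1_{V>U_i}$. We reveal $(U_a)_{a\in A}$ and $Y$ to the learner. These determine the ranking of $A$ and the winner's loss $G(Y+\xi V)$, so this can only help the learner. Given $(U_a)_{a\in A}$,

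$$
Y\sim\begin{cases}\mathcal N(0,1)&\text{if }i\in A,\\(1-V)\,\mathcal N(0,1)+V\,\mathcal N(\Delta,1)&\text{if }i\notin A.\end{cases}\tag{12}
$$

**Regret in one round.** For $i\ge1$, we have $\min_{a\in A}\ell(a)\ge G(Y)$ and $\ell(i)\le G(Z)+\xi$. The event $V>U_i$ has probability $1_{i\notin A}/(|A|+1)$ and is independent of $Z$. Since $\Delta\le1$,

$$
\mathbb E[G(Z+\Delta)-G(Z)]=G(\Delta/\sqrt2)-\tfrac12\ge\frac\Delta5 .
$$

Write $\omega_t=1/(|A_t|+1)$. Under $\mathbb P_i$, the conditional expected regret against $i$ in round $t$ is therefore at least

$$
\frac\Delta5\,\omega_t1_{i\notin A_t}-\xi. \tag{13}
$$

**A stopping time.** Smaller probe sets give more information but also cost more, so we measure time by $\omega_t$. Let $\sigma$ be the first $t$ with $\sum_{s\le t}\omega_s\ge h$. Since $\frac1{k+1}\le\omega_t\le\frac12$ and $h\ge1$, we have $\sigma\le T$ and

$$
\bar\omega:=\sum_{t\le\sigma}\omega_t\in[h,3h/2].
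$$

Let $X_i=\bar\omega^{-1}\sum_{t\le\sigma}\omega_t1_{i\in A_t}\in[0,1]$. Then $\sum_{i=1}^KX_i\le k\le K/2$.

**Information.** Let $\mathrm{KL}_i=\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_i)$, computed for the view stopped at $\sigma$. By (12), only rounds with $i\in A_t$ contribute.

In such a round, the conditional divergence is at most the $\chi^2$-divergence of the mixture in (12) with respect to $\mathcal N(0,1)$. This equals $V^2(e^{\Delta^2}-1)\le2\Delta^2V^2$. If $|A_t|=j$, then $\mathbb E[V^2]=\frac2{(j+1)(j+2)}$, so $j\,\mathbb E[V^2]\le2\omega_t$. The chain rule gives

$$
\sum_{i=1}^K\mathrm{KL}_i\le4\Delta^2\,\mathbb E_0[\bar\omega]\le6\Delta^2h .
$$

By Pinsker's and Jensen's inequalities,

$$
\frac1K\sum_{i=1}^K\mathbb E_i[X_i]\le\frac1K\sum_{i=1}^K\mathbb E_0[X_i]+\sqrt{\frac{3\Delta^2h}K}\le\frac12+\frac14 .
$$

So some arm $i$ has $\mathbb E_i[1-X_i]\ge1/4$. Summing (13) over all rounds,

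$$
\mathbb E_i[\mathrm{Reg}_T(i)]\ge\frac\Delta5\,\mathbb E_i\big[\bar\omega(1-X_i)\big]-\xi T\ge\frac{\Delta h}{40}=\frac1{40}\min\Big\{h,\sqrt{\frac{Kh}{48}}\Big\}.
$$

Since $h\ge2T/(3k)$, this is $\Omega(\min\{T/k,\sqrt{KT/k}\})$. ∎

## Appendix E. Future work

Three questions remain.

1. For oblivious adversaries with $K<N<K\log^2K$, our AllProbe bounds can differ by a factor of $O(\log\log K)$. In that range, Theorem 2 uses adaptive advice.
2. Our lower bounds assume $k\le K/2$, and we have not determined the BestProbe rate with expert advice.
3. The algorithm stores one weight per expert. We do not know whether the same regret is attainable with only an optimization oracle for the expert class.
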